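# Changepoint Detection in Complex Models: Rough Prediction Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changepoints in a complex model can be estimated by fitting a flexible learner and evaluating its loss out of sample. In the general theory of Qian, Wang, Wang and Zou (2024), the learner's cumulative prediction error multiplies the localization error and determines the penalty. We show that neither is necessary. We give a procedure that needs no penalty and controls false detections for every learner. Once the fits on the two sides of a change beat the best common model by a fixed margin, it locates the change at the rate available when the true models are known. The error has exponential tails, although the loss needs only a variance bound. Lower bounds show that the spacing condition and the localization rate are minimax optimal up to constants, and that the accuracy threshold is exact. Applications include arbitrary density estimators and ridgeless regression in a regime where it is inconsistent.

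## 1 Introduction

Let $z_1,\dots,z_n$ be independent observations following the multiple changepoint model
$$
z_i\sim Q_k\quad\text{for } i\in I_k^*=(\tau_{k-1}^*,\tau_k^*],\qquad k=1,\dots,K^*+1,\tag{1}
$$
where $\tau_0^*=0$, $\tau_{K^*+1}^*=n$ and $Q_k\ne Q_{k+1}$. Given a loss $\ell$ and a model space $\mathcal F$, let $f_k^*$ minimize the expected loss under $Q_k$. Define the excess risk, the signal and the spacing by
$$
\mathcal E_k(f)=\mathbb E_{Q_k}\{\ell(z;f)-\ell(z;f_k^*)\},\qquad
\Delta_k=\mathcal E_k(f_{k+1}^*)\vee\mathcal E_{k+1}(f_k^*),\qquad
\delta_k=|I_k^*|\wedge|I_{k+1}^*|.
$$

Qian et al. (2024) estimate the changepoints by minimizing a penalized sum of cross-fitted losses. Suppose that the learner has excess risk of order $d_n/|I|$ on all nearly homogeneous segments $I$, that $\delta_k\gtrsim d_n(\Delta_k^{-1}\vee1)$, and that the penalty is of order $d_n$. Under tail and smoothness conditions on the loss, their Theorems 1 and 2 give
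$$
\widehat K=K^*,\qquad |\widehat\tau_k-\tau_k^*|\lesssim d_n/\Delta_k\tag{2}
$$
with high probability. Here $d_n$ is their $d_{\mathsf{acc},n}$. It equals $s\log p$ for the lasso and $n^{p/(2r+p)}\log^2n$ for kernel estimators of $r$-smooth densities on $\mathbb R^p$.

In regular problems, an oracle that knows the $f_k^*$ has error of order $1/\Delta_k$. The bound (2) can therefore lose a power of $n$. Moreover, $d_n$ is rarely known for a flexible learner, and Qian et al. leave open the theory of selecting the number and locations of changepoints jointly from the data.

Can an arbitrary learner of unknown accuracy deliver the oracle rate, and how accurate must it be?

### 1.1 Our contributions

The relevant quantity is the cost of using one model on both sides of a change,
$$
\Gamma_k=\inf_{f\in\mathcal F}\{\mathcal E_k(f)+\mathcal E_{k+1}(f)\}.
$$
For least squares, $\Gamma_k=\Delta_k/2$. If two fits have total excess risk below $\Gamma_k$, each outperforms the other on its own side. Our procedure looks for this reversal in blocks of held-out data.

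- **Oracle localization without a penalty.** The procedure controls false detections for every learner (Theorem 1). It recovers $K^*$, and its localization error does not involve $d_n$ (Theorem 2).
- **A strict improvement of (2).** Under a subset of the hypotheses of Qian et al., the factor $d_n$ is replaced by $\log(K^*+1)$ when the signals and the variance constant of the loss are bounded (Corollary 1). Their estimator does not have this property (Proposition 1).
- **Optimality.** The localization bound, each term of the spacing condition, and the threshold $\Gamma_k$ are unimprovable in this generality (Theorem 3).
- **The oracle limit.** When the prediction error is negligible relative to the signal, a final step asymptotically minimizes the oracle's own criterion (Proposition 2).

### 1.2 Related literature

**Optimal localization.** Verzelen et al. (2023) established optimal multiscale detection conditions and exponential localization tails for a univariate mean; see also Cho and Kirch (2022). Local refinement yields sharper rates and limit laws for particular learners, including the lasso (Xu et al., 2024) and kernel density estimators (Madrid Padilla et al., 2023).

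**Learned scores.** Wang and Samworth (2018) learn a projection on one part of the sample and scan the other. Londschien et al. (2023) use out-of-bag classifier scores. Cui et al. (2025) and Hore and Ramdas (2026a,b) develop distribution-free inference with general scores. To our knowledge, (2) is the best available guarantee for multiple changepoints in terms of the excess risk of a general learner.

**Borrowed tools.** Comparing two models by block majorities is the median-of-means tournament of Lugosi and Mendelson (2020). Li et al. (2023) use median-of-means to test for mean changes. Our window selection follows the bottom-up aggregation of Verzelen et al. (2023) and Pilliat et al. (2023). Reusing fits from a sparse family of intervals appears in Qian et al. (2025), and raising a learner's confidence by repeated training is classical (Haussler et al., 1991). The additional observation used here is that the block length at which a change is first detected can serve, on fresh data, as its localization scale.

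### 1.3 Structure and notation

Section 2 describes the procedure and Section 3 its theory. Sections 4 and 5 treat applications and dependent data, and Section 6 concludes. Proofs are in the Supplementary Material.

We write $[n]=\{1,\dots,n\}$, and $Q_jg$ and $\mathrm{Var}_j(g)$ for the mean and variance of $g(z)$ under $Q_j$. The constant $C$ may change between occurrences and may depend on the integer $M$ fixed below.

## 2 General methodology

### 2.1 A library of out-of-sample fits

Fix $M\ge2$ and let $q=2M$; the choice $M=2$ is sufficient. Indices not divisible by $M$ form the *training* sample. Odd multiples of $M$ form the *scan* sample, and even multiples form the *localization* sample.

A *scale* is a number $b\in\{1,2,4,\dots\}$ with $n_b:=n/(qb)\ge1$. Its *blocks* are the intervals
$$
B_{b,u}=((u-1)qb,\,uqb]\subset(0,n].
$$
Each block contains $b$ scan points and $b$ localization points. For a real function $g$, let $X_{b,u}(g)$ and $Y_{b,u}(g)$ be the averages of $g(z_i)$ over these two sets.

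Let $\widehat f_I(\lambda)\in\mathcal F$ be the learner's output on the training points of $I$, with tuning value $\lambda$ in a finite set $\Lambda$. Different fits use independent internal randomness. A *library* assigns to each scale a list $\mathcal A_b$ of at most $An_b$ models computed from the training sample, for a fixed $A\ge2$. We use two libraries.

- The *dyadic library* contains $\widehat f_B(\lambda)$ for all $\lambda$ and all blocks $B$ of scale at least $b$. Here $A=2|\Lambda|$.
- The *full library* contains $\widehat f_I(\lambda)$ for all $\lambda$ and all intervals $I$. Here $A=n^2|\Lambda|$.

For each $\lambda$, the dyadic library needs at most $n/M$ fits and uses each observation at most $\log_2n$ times.

Each ordered pair $f,f'\in\mathcal A_b$ gives a *score*
$$
g_{f,f'}=\ell(\cdot\,;f)-\ell(\cdot\,;f').
$$
Let $\mathcal G_b$ be the list of these scores. Theorem 1 also allows any other fixed rule for turning a pair of models into a score.

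### 2.2 Changepoint detection via block comparisons

For a level $\alpha\in(0,1/2]$, set
$$
N_b=\lceil128\log(An_b/\alpha)\rceil,\qquad W_{b,j}=((j-N_b)qb,\,(j+N_b)qb],
$$
and consider the windows $W_{b,j}$ contained in $(0,n]$. Each half of a window consists of $N_b$ blocks.

A window is *flagged* by $g\in\mathcal G_b$ and $c\in\mathbb R$ if $X_{b,u}(g)\le c$ for at least three quarters of its left blocks and $X_{b,u}(g)>c$ for at least three quarters of its right blocks. It suffices to try the upper quartile of the left averages as $c$.

**Algorithm 1.**

1. *Detection.* Visit the windows in increasing order of $b$, and from left to right within each scale. Keep a window if it is flagged and is disjoint from all windows kept so far. Record the first score $g$ that flags it and the smallest corresponding $c$.
2. *Localization.* In a kept window $W_{b,j}$, put $\xi_u=1$ if $Y_{b,u}(g)>c$ and $\xi_u=-1$ otherwise. Output $qb\,\widehat u$, where
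$$
\widehat u\in\operatorname*{arg\,min}_{j-N_b<u<j+N_b}\ \sum_{v=j-N_b+1}^{u}\xi_v .
$$

The ordered outputs are $\widehat\tau_1<\dots<\widehat\tau_{\widehat K}$. The algorithm uses no information about the noise level, the signals, the spacings or the learner's accuracy.

## 3 A unified theory

### 3.1 Guarantees for an arbitrary library

A window *covers* $\tau_k^*$ if it contains both $\tau_k^*$ and $\tau_k^*+1$. We call $\tau_k^*$ *isolated* if some kept window covers it and no other changepoint. The output of that window is then denoted by $\widehat\tau_{(k)}$.

**Definition 1.** A score $g$ *separates* $\tau_k^*$ at scale $b$ if, for some $c$, a block average of $g$ exceeds $c$ with probability at most $0.1$ under $Q_k$ and at least $0.9$ under $Q_{k+1}$. The changepoint is *resolved* at scale $b$ if some $g\in\mathcal G_b$ separates it at that scale and
$$
\delta_k\ge10^4\,qb\,\log\frac{An}{\delta_k\alpha}.\tag{3}
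$$

**Theorem 1.** *Assume only model (1), and condition on the training sample and the library. There is an event $\mathbb G$, determined by the scan sample and of probability at least $1-\alpha$, on which the following hold.*

*(a) Every kept window covers a changepoint. In particular, $\widehat K\le K^*$.*

*(b) Every $\tau_k^*$ resolved at a scale $b$ is isolated, and for all $x\ge1$,*
$$
\mathbb P\bigl(|\widehat\tau_{(k)}-\tau_k^*|\ge100\,qb\,x\ \big|\ \text{scan sample}\bigr)\le e^{-x}.
$$

The size of the library enters (3) but not the localization bound. Part (b) holds even when other changepoints are too weak or too close together to be detected.

### 3.2 Rough prediction ensures oracle localization

**Condition 1 (Variance of the loss).** We have $\Gamma_k>0$, and there is $\rho_k\ge1$ such that, for $j\in\{k,k+1\}$ and $f\in\mathcal F$,
$$
\mathrm{Var}_j\{\ell(\cdot\,;f)-\ell(\cdot\,;f_j^*)\}\le\rho_k\{\mathcal E_j(f)+\Gamma_k\}^2 .
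$$

The usual Bernstein bound $B\mathcal E_j(f)+B'\mathcal E_j(f)^2$ on this variance gives $\rho_k=1\vee\{B'+B/(4\Gamma_k)\}$. Thus $\rho_k$ is the oracle localization scale, of order $1/\Delta_k$ in regular problems with bounded signals. For a margin $\epsilon\in(0,1]$, let
$$
R_k=\rho_k/\epsilon^2 .
$$

**Lemma 1.** *(a) Under Condition 1, if*
$$
\mathcal E_k(f)+\mathcal E_{k+1}(f')\le(1-\epsilon)\Gamma_k,\tag{4}
$$
*then $g_{f,f'}$ separates $\tau_k^*$ at every scale $b\ge160R_k$.*

*(b) If $Q_{k+1}g-Q_kg\ge\mu>0$ and $\mathrm{Var}_k(g)\vee\mathrm{Var}_{k+1}(g)\le V$, then $g$ separates $\tau_k^*$ at every scale $b\ge40V/\mu^2$.*

**Condition 2 (Rough predictive accuracy).** There are $m_k\ge1$ and $\beta\in(0,1/4]$ with the following property. For $j\in\{k,k+1\}$ and $m\ge m_k$, the learner trained on $m$ independent draws from $Q_j$ satisfies
$$
\mathbb P\Bigl\{\min_{\lambda\in\Lambda}\mathcal E_j(\widehat f(\lambda))\le(1-\epsilon)\Gamma_k/2\Bigr\}\ge1-\beta .
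$$

This condition concerns only identically distributed samples and does not require consistency. By Markov's inequality, it holds with $\epsilon=1/2$ and $\beta=1/4$ once the expected excess risk is at most $\Gamma_k/16$.

**Condition 3 (Spacing).** For a sufficiently large constant $C_{\mathsf{snr}}$ depending only on $M$,
$$
\delta_k\ge C_{\mathsf{snr}}\left[m_k\Bigl\{1+\frac{\log(K^*/\alpha)}{\log(1/\beta)}\Bigr\}+R_k\log\frac{n|\Lambda|}{\delta_k\alpha}\right].
$$

**Theorem 2.** *Run Algorithm 1 with the dyadic library. There is an event $\mathbb G'$ of probability at least $1-2\alpha$ on which every kept window covers a changepoint and every $\tau_k^*$ satisfying Conditions 1–3 is isolated. For each such $k$ and all $x\ge1$,*
$$
\mathbb P\bigl(\mathbb G'\cap\{|\widehat\tau_{(k)}-\tau_k^*|\ge CR_kx\}\bigr)\le e^{-x}.
$$
*If all changepoints satisfy Conditions 1–3, then with probability at least $1-2\alpha-e^{-x}$,*
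$$
\widehat K=K^*\quad\text{and}\quad|\widehat\tau_k-\tau_k^*|\le CR_k(x+\log K^*)\quad\text{for all }k.\tag{5}
$$

The learner's sample complexity $m_k$ governs whether a change can be found, but it does not enter the localization error.

**Remark 1 (Recurring regimes).** Lemma 1 does not depend on where $f$ and $f'$ were trained. If $Q_k$ and $Q_{k+1}$ also occur on long segments elsewhere, Theorem 1 can use those fits. Only the second term of Condition 3 is then required of $\delta_k$.

### 3.3 Comparison with cross-fitted loss minimization

The next result uses only assumptions made by Qian et al. (2024). Below, (i) comes from their Conditions 1(a) and 1(c), and (ii) is the variance bound in their Condition 2(a). For their order-preserved folds, (iii) follows from either their Condition 3 or their Condition 4, applied to the true segments and the $M$th fold.

**Corollary 1.** *Let $C_1\ge1$, $1\le c_n\le d_n/\log n$ and $|\Lambda|\le n^{C_1}$. Suppose that:*

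*(i) $\delta_k\ge C_2d_n(\Delta_k^{-1}\vee1)$ and $0<\Delta_k\le C_1\Gamma_k$ for all $k$, where $C_2$ is sufficiently large in terms of $C_1$ and $M$;*

*(ii) $\mathrm{Var}_j^{1/2}\{\ell(\cdot\,;f)-\ell(\cdot\,;f_j^*)\}\le C_1[\{c_n\mathcal E_j(f)\}^{1/2}+\mathcal E_j(f)+d_n/n]$ for all $j$ and $f$;*

*(iii) with probability at least $1-p_n$, $\min_\lambda\mathcal E_j(\widehat f_{I_j^*}(\lambda))\le C_1d_n/|I_j^*|$ for all $j$.*

*Run Algorithm 1 with the full library and $\alpha=n^{-C_1}$. For $x\ge1$, with probability at least $1-p_n-n^{-C_1}-e^{-x}$,*
$$
\widehat K=K^*\quad\text{and}\quad\Delta_k|\widehat\tau_k-\tau_k^*|\le C(c_n+\Delta_k)(x+\log K^*)\quad\text{for all }k,
$$
*where $C$ depends only on $C_1$ and $M$.*

Qian et al. also assume $\Delta_k\lesssim d_n/\log n$, so taking $x\asymp\log n$ recovers (2). When $c_n$, $\Delta_k$ and $K^*$ are bounded, the right side is $O(x)$ however large $d_n$ is. Their sub-Weibull assumption and their Condition 2(b) are not needed.

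This improvement requires a different estimator.

**Proposition 1.** *Let $4\mid n$ and $z_i\sim\mathcal N(\mathbf 1\{i>n/2\},1)$, with squared loss and two order-preserved folds. Let $d_n$ be integers with $\log n\ll d_n\ll n$. There is a learner for which Conditions 1–3 of Qian et al. hold with this $d_n$, but, with probability tending to one, no penalty makes their estimator a single point within distance $d_n$ of $n/2$. With the same learner and $\alpha=1/n$, Algorithm 1 has error $O_P(1)$.*

### 3.4 Minimax optimality

Fix integers $K\ge2$, $\delta\ge1$ and $n\ge2(K+1)\delta$. Fix also $\rho\ge1$, $\epsilon\in(0,1/2]$ and $\beta\in(0,1/4]$, and put $R=\rho/\epsilon^2$. Let $m\ge8R\log(1/\beta)$ be an integer. This is the regime in which learning a model takes at least as many observations as comparing two given models.

An *admissible problem* consists of a loss, a learner with $|\Lambda|=1$, and a family of laws of the form (1). Each law must have $K^*\le K$ and segments of length at least $\delta$, and must satisfy Conditions 1 and 2 with parameters $(\rho,\epsilon,m,\beta)$. Estimators may know the problem and need not use the learner. Suprema below are over the family.

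**Theorem 3.** *(a) Let $\alpha\le1/100$. If*
$$
\delta<\frac1{36}\left[m\Bigl\{1+\frac{\log(K/\alpha)}{\log(1/\beta)}\Bigr\}+R\log\frac n{\delta\alpha}\right],
$$
*then there is an admissible problem in which every estimator has $\sup\mathbb P(\widehat K\ne K^*)>\alpha$.*

*(b) There is an admissible problem with $K^*=K$ in which, for every estimator and every $r\in[\delta]$,*
$$
\sup\mathbb P\Bigl(\max_k|\widehat\tau_k-\tau_k^*|\ge r/2\Bigr)\ge\tfrac1{10}\min\{1,Ke^{-6r/R}\}.
$$

*(c) If Condition 2 is relaxed to $\epsilon=0$, then even with $m=1$ there is a problem in which every estimator has $\sup\mathbb P(\widehat K\ne K^*)\ge1/3$, however large $\delta$ is.*

Part (a) matches Condition 3, and part (b) matches (5), including the dependence on $\epsilon$. Part (c) shows that the threshold in (4) is exact.

### 3.5 Recovering the oracle criterion

Sample splitting costs a constant factor in localization. A standard local refinement recovers it when the fits are more accurate.

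Take $|\Lambda|=1$, $\widehat\tau_0=0$ and $\widehat\tau_{\widehat K+1}=n$. Let $\widehat J_j$ be a longest block in the middle third of $(\widehat\tau_{j-1},\widehat\tau_j]$. Let $\widetilde\tau_k$ minimize
$$
\widetilde S(t)=\sum_{i\le t}\{\ell(z_i;\widehat f_{\widehat J_k})-\ell(z_i;\widehat f_{\widehat J_{k+1}})\}
$$
over $t$ between $\widehat J_k$ and $\widehat J_{k+1}$. The oracle criterion $S^*(t)$ is the same sum with $f_k^*$ and $f_{k+1}^*$, for $t\in[\tau_{k-1}^*,\tau_{k+1}^*]$.

**Proposition 2.** *Let $n\to\infty$ and $\alpha\to0$, with Conditions 1–3 holding at all changepoints. Suppose that, for $j,l\in\{k,k+1\}$, a fit $\widehat f$ on $m\asymp|I_j^*|$ draws from $Q_j$ satisfies*
$$
Q_lh=o_P(\Gamma_k),\qquad\mathrm{Var}_l(h)=o_P(\rho_k\Gamma_k^2),\qquad\text{where }h=\ell(\cdot\,;\widehat f)-\ell(\cdot\,;f_j^*).\tag{6}
$$
*Then $\widetilde\tau_k-\tau_k^*=O_P(\rho_k)$ and $S^*(\widetilde\tau_k)-\min_tS^*(t)=o_P(\rho_k\Gamma_k)$.*

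Hence, whenever the argmin continuous mapping theorem gives a limit law for the oracle estimator on these scales, it gives the same law for $\widetilde\tau_k$.

## 4 Applications

### 4.1 Changepoint detection in high-dimensional linear models

Let $y_i=x_i^\top f_k^*+e_i$ on $I_k^*$, with squared loss. The covariates are i.i.d. with second-moment matrix $\Sigma$, and $\mathbb E(x^\top w)^4\le C_x\|w\|_\Sigma^4$ for all $w$, where $\|w\|_\Sigma^2=w^\top\Sigma w$. The errors are i.i.d., centered and independent of the covariates, with variance $\sigma^2$.

Here $\mathcal E_j(f)=\|f-f_j^*\|_\Sigma^2$, and the variance in Condition 1 is at most $C_x\mathcal E_j(f)^2+4\sigma^2\mathcal E_j(f)$. Therefore
$$
\Gamma_k=\Delta_k/2,\qquad\rho_k=C_x+2\sigma^2/\Delta_k .
$$
Theorem 2 thus applies to any learner whose excess risk falls below a fixed fraction less than $1/4$ of $\Delta_k$. By Cauchy–Schwarz, (6) holds when the excess risk is $o_P(\Delta_k)$.

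For example, let $p\ge n$. Suppose a learner has the usual lasso guarantee: excess risk $O(s\log p/m)$ with probability at least $1-1/p$, for $m\gtrsim s\log p$. Then Proposition 2 applies once $\min_k\delta_k(\Delta_k\wedge1)\gg s\log p$. The limit theorem of Xu et al. (2024), which also covers dependent data, requires spacing times signal of order at least $s^2\log^3(pn)$.

Qian et al. leave ridgeless regression open. Theorem 2 covers it whenever a risk bound for i.i.d. data gives Condition 2. Theorem 1 also covers cases in which no such bound holds.

**Corollary 2.** *Let $p\ge n$, $x_i\sim\mathcal N(0,I_p)$, $e_i\sim\mathcal N(0,\sigma^2)$ and $\max_j\|f_j^*\|^2+\sigma^2\le S^2$. Use $M=2$ and the dyadic library of minimum-norm interpolators. If*
$$
\delta_k\Delta_k\ge CS^2\sqrt{p\log\{n/(\delta_k\alpha)\}}\quad\text{for all }k,
$$
*then for $x\ge1$, with probability at least $1-\alpha-e^{-x}-CK^*/\sqrt p$,*
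$$
\widehat K=K^*\quad\text{and}\quad|\widehat\tau_k-\tau_k^*|\le C\frac{pS^4}{\delta_k\Delta_k^2}(x+\log K^*)\quad\text{for all }k.
$$

When $n\ll p\ll n^2$, these fits asymptotically predict no better than zero. Yet changes with $\Delta_k\asymp S^2$ and $\delta_k\asymp n$ are located within $O_P(p/n)$. Up to the logarithm, the signal condition is the one that Cho and Li (2025) obtain for a single dense change with a statistic designed for that problem.

### 4.2 Changepoint detection in multivariate nonparametric models

Let $f_k^*$ be the density of $Q_k$ with respect to a common measure, and let the learner return densities. Write $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$ and $H_k=H(f_k^*,f_{k+1}^*)$. We use the score
$$
g_{f,f'}=\frac{f'-f}{f'+f},\qquad 0/0=0,
$$
which underlies the robust Hellinger test of Suresh (2021).

**Corollary 3.** *Suppose that, for $j\in\{k,k+1\}$ and $m\ge m_k$ draws from $Q_j$, we have $\min_\lambda H(\widehat f(\lambda),f_j^*)\le H_k/10$ with probability at least $1-\beta\ge3/4$. Then Theorem 2 holds with this assumption in place of Conditions 1 and 2, and with $R_k=3/H_k^2$.*

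No further assumption on the densities is needed. For $H_k\le1$, the order $H_k^{-2}$ is optimal for each pair of densities even if both are known, because moving the change by $t$ positions leaves Hellinger affinity $(1-H_k^2/2)^t$.

For bounded densities on $\mathbb R^p$ one may instead use the loss $\ell(z;f)=\|f\|_2^2-2f(z)$. Then $\Delta_k=\|f_k^*-f_{k+1}^*\|_2^2$ and $\rho_k\lesssim1/\Delta_k$. An estimator with squared $L_2$ risk $O(m^{-2r/(2r+p)})$ has $m_k\lesssim\Delta_k^{-1-p/(2r)}$, and Theorem 2 gives error $O_P(\Delta_k^{-1})$. The bound for the refined kernel method of Madrid Padilla et al. (2023), which allows mixing data, is $O_P(\Delta_k^{-1-p/(2r)})$.

## 5 Extension to temporally dependent data

Now let the sequence be strictly stationary within each true segment. Let $\beta_{\mathrm{mix}}(v)$ be the largest, over $t$, total variation distance between the joint law of $(z_i)_{i\le t}$ and $(z_i)_{i>t+v}$ and the product of their laws.

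Take $q=6v$ and divide each block of scale one into six runs of length $v$. Use the first run for training, the third for scanning and the fifth for localization. Discard the others. In Condition 1, replace the variance by $v^{-1}$ times the variance of the sum over $v$ consecutive observations. Let $b_k$ be the smallest power of two with $b_k\ge1$ and $vb_k\ge160R_k$.

**Theorem 4.** *For $x\ge1$, the following holds with probability at least $1-\alpha-e^{-x}-n\beta_{\mathrm{mix}}(v)$. Every kept window covers a changepoint. Moreover, suppose that $\tau_k^*$ satisfies the modified Condition 1, that $\mathcal A_{b_k}$ contains a pair satisfying (4), and that*
$$
\delta_k\ge C(v+R_k)\log\{An/(\delta_k\alpha)\}.
$$
*Then $\tau_k^*$ is isolated and $|\widehat\tau_{(k)}-\tau_k^*|\le C(v+R_k)(x+\log K^*)$.*

Under geometric mixing, $v\asymp\log n$ suffices, and the learner needs no stability property. Theorem 3 of Qian et al. assumes functional dependence and algorithmic stability, so the two results cover different classes of processes.

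## 6 Concluding remarks

For a general learner, the sample complexity of prediction determines the spacing needed for detection. The variance of the loss and the accuracy margin determine the localization error.

The lower bounds are worst-case over problems, and special structure can permit shorter segments, as in Corollary 2. The constants in Algorithm 1 were chosen for short proofs and are conservative; we have not studied its numerical performance. We also do not know whether the additive term $v$ in Theorem 4 can be removed.

# Supplementary Material

## S1 Theoretical proofs

### S1.1 Proof of Theorem 1

After conditioning, all scores are fixed functions. Since $An_b/\alpha\ge4$, we have $N_b\ge40$ and $N_{b/2}\le2N_b$. Thus the window length $2qbN_b$ is nondecreasing in $b$.

Condition (3) implies
$$
\delta_k\ge4qbN_b.\tag{S1}
$$
Indeed, put $t=\delta_k/(qb)$ and $L=\log\{An/(\delta_k\alpha)\}\ge1$. Then $t\ge10^4L$, so $4N_b\le4+512L+512\log t\le t$.

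*Step 1: a bound uniform in the threshold.* Consider $N$ independent real variables with empirical distribution function $\widehat F$ and average distribution function $\overline F$. Each of the following holds for all $c$ simultaneously, with probability at least $1-e^{-N/32}$:
$$
\widehat F(c)\ge\tfrac34\ \Rightarrow\ \overline F(c)\ge\tfrac58;\qquad\qquad
\widehat F(c)\le\tfrac14\ \Rightarrow\ \overline F(c)\le\tfrac38.\tag{S2}
$$
For the first, let $c_0=\inf\{c:\overline F(c)\ge5/8\}$. A violation forces $\widehat F(c_0-)\ge3/4$, whereas $\overline F(c_0-)\le5/8$. For the second, let $c_1=\inf\{c:\overline F(c)>3/8\}$. A violation forces $\widehat F(c_1)\le1/4$, whereas $\overline F(c_1)\ge3/8$. Hoeffding's inequality bounds the probability of each deviation by $e^{-2N/64}$.

*Step 2: the event $\mathbb G$.* For every window and every score at its scale, require the first implication of (S2) on the left half and the second on the right half.

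For each $\tau_k^*$ resolved at scale $b$, require also that
$$
W^*=W_{b,\lfloor\tau_k^*/(qb)\rfloor}
$$
be flagged. By (S1), $W^*\subset I_k^*\cup I_{k+1}^*$. Its left blocks lie in $I_k^*$, and all but at most one of its right blocks lie in $I_{k+1}^*$. Fix a separating score and its threshold. In each half, the expected fraction of averages on the wrong side is at most $0.1+1/N_b\le1/8$. Hence $W^*$ fails to be flagged with probability at most $2e^{-N_b/32}$.

At scale $b$ there are at most $n_b$ windows, $(An_b)^2$ scores and $n_b$ resolved changepoints. Therefore
$$
\mathbb P(\mathbb G^c)\le\sum_b(2A^2n_b^3+2n_b)\Bigl(\frac{\alpha}{An_b}\Bigr)^4\le\alpha^4\sum_b\frac1{n_b}\le2\alpha^4\le\alpha .
$$

*Step 3: detection.* Work on $\mathbb G$. If $(g,c)$ flags a window, the average of $\mathbb P\{X_{b,u}(g)>c\}$ is at most $3/8$ on its left half and at least $5/8$ on its right half. Here $g$ and $c$ are treated as fixed. The window therefore cannot lie within one true segment. Disjoint windows cannot cover the same changepoint, which proves (a).

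Let $\tau_k^*$ be resolved at scale $b$. Since $W^*$ is flagged, it meets a kept window $W$ of some scale $b'\le b$, possibly itself. As $|W|\le2qbN_b$,
$$
W\subset(\tau_k^*-4qbN_b,\ \tau_k^*+4qbN_b]\subset I_k^*\cup I_{k+1}^* .
$$
By (a), $W$ covers a changepoint, and this can only be $\tau_k^*$.

*Step 4: the recorded score distinguishes the two segments.* Let $(g,c)$ be recorded for $W$. Let $\pi_-$ and $\pi_+$ be the probabilities that a scale-$b'$ block average of $g$ exceeds $c$ under $Q_k$ and $Q_{k+1}$.

At least one half of $W$ lies within a true segment. Suppose it is the left half, so that $\pi_-\le3/8$. At most one block straddles $\tau_k^*$, so the right half gives
$$
5/8\le(\pi_-\vee\pi_+)+1/N_{b'},
$$
and hence $\pi_+\ge0.6$. The other case is symmetric. In both cases $\pi_-\le0.4$ and $\pi_+\ge0.6$.

*Step 5: localization.* The localization sample is independent of $(W,g,c)$. Put $u_+=\lceil\tau_k^*/(qb')\rceil$. The signs $\xi_u$ in $W$ with $u>u_+$ are independent and equal $1$ with probability at least $0.6$. Thus
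$$
\mathbb E(2/3)^{\xi_u/2}\le\sqrt{0.96}\le e^{-1/50}.
$$
With $T_s=\xi_{u_++1}+\dots+\xi_{u_++s}$, the process $(2/3)^{T_s/2}e^{s/50}$ is a nonnegative supermartingale starting at one.

Suppose $\widehat\tau_{(k)}-\tau_k^*\ge qb'r$ for an integer $r\ge1$. Then $\widehat u\ge u_++r$. Since $W$ covers $\tau_k^*$, the index $u_+$ is also a candidate in the minimization. Hence $T_s\le0$ for some $s\ge r$. By the maximal inequality for nonnegative supermartingales, this has probability at most $e^{-r/50}$.

The left deviation is bounded in the same way, starting from $\lfloor\tau_k^*/(qb')\rfloor$. Taking $r=\lceil50(x+\log2)\rceil\le100x$ and using $b'\le b$ proves (b). ∎

### S1.2 Proof of Lemma 1

For (a), put $g=g_{f,f'}$ and $\mu=-Q_kg$. The definition of $\Gamma_k$ gives
$$
\mu=\mathcal E_k(f')-\mathcal E_k(f)\ge\Gamma_k-\mathcal E_{k+1}(f')-\mathcal E_k(f)\ge\epsilon\Gamma_k .
$$
By Condition 1 and the triangle inequality,
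$$
\mathrm{Var}_k^{1/2}(g)\le\sqrt{\rho_k}\,\{\mu+2\mathcal E_k(f)+2\Gamma_k\}
\le\sqrt{\rho_k}\,\{\mu+(4-2\epsilon)\Gamma_k\}\le4\sqrt{\rho_k}\,\mu/\epsilon .
$$
By Chebyshev's inequality, a block average is nonnegative under $Q_k$ with probability at most $16R_k/b\le0.1$. The argument under $Q_{k+1}$ is symmetric, so $c=0$ works.

For (b), take $c=(Q_kg+Q_{k+1}g)/2$. Each error probability is at most $4V/(b\mu^2)\le0.1$. ∎

### S1.3 Proof of Theorem 2

Fix $k$ satisfying the conditions. Let $b_k$ be the smallest power of two with $b_k\ge160R_k$, so that $b_k<320R_k$. Condition 3 implies (3) at this scale.

Let $b_k'\ge b_k$ be the smallest power of two with $(q-2)b_k'\ge m_k$. Then either $b_k'=b_k$ or $qb_k'<4m_k$. Each adjacent segment contains at least
$$
\nu_k=\delta_k/(qb_k')-2
$$
blocks of scale $b_k'$. The fits on different blocks are independent, use at least $m_k$ observations each, and belong to $\mathcal A_{b_k}$. By Condition 2, $\mathcal A_{b_k}$ contains a pair satisfying (4), except with probability at most $2\beta^{\nu_k}$.

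If $qb_k'<4m_k$, the first term of Condition 3 gives $\nu_k\ge1+\log(K^*/\alpha)/\log(1/\beta)$, so $2\beta^{\nu_k}\le\alpha/(2K^*)$. If $b_k'=b_k$, the second term gives $\nu_k\ge1+\log\{n/(\delta_k\alpha)\}$, so $2\beta^{\nu_k}\le\alpha\delta_k/(2n)$. Since $\sum_k\delta_k\le n$, these probabilities sum to at most $\alpha$.

Outside these events, Lemma 1(a) shows that every such $\tau_k^*$ is resolved at scale $b_k$. Intersect with $\mathbb G$ to obtain $\mathbb G'$, and apply Theorem 1.

If all changepoints are isolated, then $\widehat K=K^*$ and $\widehat\tau_{(k)}=\widehat\tau_k$. A union bound with $x+\log K^*$ in place of $x$ gives (5). ∎

### S1.4 Proof of Corollary 1

For large $C_2$, (i) gives $d_n/n\le\Gamma_k$. Also
$$
\{c_n\mathcal E_j(f)\}^{1/2}\le(c_n/\Gamma_k)^{1/2}\{\mathcal E_j(f)+\Gamma_k\}.
$$
Hence (ii) implies Condition 1 with $\rho_k=C(1+c_n/\Delta_k)$.

On the event in (iii), the best fits on $I_k^*$ and $I_{k+1}^*$ each have excess risk at most $C_1\Delta_k/C_2\le\Gamma_k/4$. They belong to the full library at every scale and satisfy (4) with $\epsilon=1/2$. By Lemma 1(a), their score separates $\tau_k^*$ at a scale $b_k\le C\rho_k$.

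The right side of (3) is at most
$$
C(1+c_n/\Delta_k)\log n\le2Cd_n(\Delta_k^{-1}\vee1),
$$
so (3) follows from (i). Theorem 1 and a union bound complete the proof. ∎

### S1.5 Proof of Proposition 1

Write $d=d_n$, $a=3\sqrt{d/n}$ and $z_i=\mu_i+e_i$. On $m$ observations, let the learner return their mean plus $a\,\mathbf 1\{|m-n/4|\le d\}$.

With probability tending to one, $|\sum_{i\in J}e_i|\le C\sqrt{|J|\log n}$ for every intersection $J$ of an interval with a parity class. Work on this event. On a segment whose endpoints are within $O(d)$ of those of a true segment, each training mean differs from that true segment's mean by
$$
O\bigl(d/n+\sqrt{\log n/n}\bigr)=o(a).
$$
The population means of the two folds differ by $O(1/n)$. The prediction error in Condition 3 of Qian et al. is therefore $O(na^2)=O(d)$. Their Conditions 1 and 2 hold for this Gaussian model, with $\Delta_1=c_n=1$.

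For a single split $t$ with $|t-n/2|\le3d$, let $\widehat\mu_i$ be the cross-fitted prediction of $z_i$. The total loss minus $\sum_ie_i^2$ equals
$$
\sum_i(\widehat\mu_i-\mu_i)^2-2\sum_ie_i(\widehat\mu_i-\mu_i).
$$
The difference $\widehat\mu_i-\mu_i$ is constant on each of at most six sets $J$. It is $O(1)$ between $t$ and $n/2$, and $O(a)$ elsewhere. The second sum is thus $O(\sqrt{d\log n})=o(d)$, uniformly in $t$.

If $|t-n/2|\le d$, all four fits contain the shift $a$, and the first sum is at least $(9-o(1))d$. If $t=n/2+3d$, none does, and the first sum is $(3+o(1))d$. These splits pay the same penalty, so no split of the first kind is a minimizer.

Finally, $a\to0$, so our Conditions 1 and 2 hold with $\epsilon=1/2$ and bounded $\rho_1$ and $m_1$. Theorem 2 gives the last assertion. ∎

### S1.6 Proof of Theorem 3

Let $z=(x,y)$, with $x$ uniform on $[D]$ and $y\in\{-1,1\}$. Take $\mathcal F=\{-1,1\}^D$ and the zero–one loss. In *regime* $s\in\mathcal F$, let $\mathbb E(y\mid x)=\theta s(x)$.

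Let $d_H$ denote the fraction of disagreeing coordinates. The excess risk of $f$ is $\theta d_H(f,s)$, and the variance in Condition 1 is at most $d_H(f,s)$. For a change from $s$ to $s'$, we have $\Gamma_k=\theta d_H(s,s')$, and Condition 1 holds with
$$
\rho_k=1\vee\{4\theta^2d_H(s,s')\}^{-1}.\tag{S3}
$$
We let $D\to\infty$ with all other parameters fixed. The $x_i$ are then distinct with probability $1-o(1)$. All $o(1)$ terms below are uniform over estimators, so a sufficiently large finite $D$ gives the required problem.

*Step 1: reduction to biased coins.* Take $\theta=1/(2\sqrt\rho)$. Let the regimes alternate between $u$ and $-u$, where $\overline u=D^{-1}\sum_xu(x)\ge\epsilon$. Then $\Gamma_k=\theta$ and $\rho_k=\rho$.

The learner returns the constant classifier given by the majority label. By Hoeffding's inequality, it selects the sign of $\mathbb Ey$ except with probability at most
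$$
e^{-m\theta^2\epsilon^2/2}=e^{-m/(8R)}\le\beta .
$$
Its excess risk is then $\theta(1-\overline u)/2\le(1-\epsilon)\Gamma_k/2$. The problem is therefore admissible.

Draw the $u(x)$ independently with mean $2\epsilon$. Then $\overline u\ge\epsilon$ with probability $1-o(1)$. Up to $o(1)$ in total variation, the $x_i$ are ancillary and the $y_i$ are independent signs with mean $\pm\eta$, where $\eta=2\epsilon\theta=R^{-1/2}\le1/2$. The chi-squared and Kullback–Leibler divergences between these two coins are at most
$$
4\eta^2/(1-\eta^2)\le6/R .
$$

*Step 2: part (b).* Put $\tau_k^*=2k\delta+r\omega_k$ for $k\in[K]$, with independent fair bits $\omega_k$. In the coin experiment, the bits affect disjoint sets of $r$ observations and so are independent given the data.

The Bretagnolle–Huber inequality says that the two error probabilities of a test sum to at least $e^{-\mathrm{KL}}/2$. Each bit therefore has Bayes error at least $e^{-6r/R}/4$. Some bit is decoded incorrectly with probability at least
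$$
1-(1-e^{-6r/R}/4)^K\ge\tfrac18\min\{1,Ke^{-6r/R}\}.
$$
Localization errors below $r/2$ would decode every bit. Taking $D$ large proves (b) for all $r\in[\delta]$.

*Step 3: the cost of searching.* In the coin experiment, let $P_0$ have no change. Let $P_j$ reverse the sign on $(j\delta,(j+1)\delta]$, for $j\in[L]$, where $L=\lfloor n/\delta\rfloor-2\ge n/(2\delta)$. These intervals are disjoint, so the uniform mixture $\overline P$ satisfies
$$
\chi^2(\overline P\,\|\,P_0)\le e^{6\delta/R}/L .
$$
For large $D$, an estimator of $K^*$ with error at most $\alpha$ gives an event $E$ with $P_0(E)\le2\alpha$ and $\overline P(E)\ge1-2\alpha$. By Cauchy–Schwarz, $(1-4\alpha)^2\le2\alpha\,\chi^2(\overline P\,\|\,P_0)$. Hence $e^{6\delta/R}\ge n/(8\delta\alpha)\ge\{n/(\delta\alpha)\}^{1/2}$, that is,
$$
\delta\ge\frac R{12}\log\frac n{\delta\alpha}.\tag{S4}
$$

*Step 4: the cost of an unreliable learner.* Now take $\theta=1$ and attach to each observation a hint, which the loss ignores. In regime $s$, the hint equals $s$ with probability $1-\beta^{1/m}$ and is blank otherwise. The learner returns the first nonblank hint, if there is one. On at least $m$ observations it has zero excess risk with probability at least $1-\beta$.

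Form $J=\lfloor K/2\rfloor$ consecutive groups of length $2\delta$, followed by a final segment. Give each group and the final segment an independent uniform pattern. Group $j$ uses its pattern $s_j$ on its first half and $(-1)^{\omega_j}s_j$ on its second half, with independent fair bits $\omega_j$. With probability $1-o(1)$, adjacent distinct regimes have distance at least $1/4$. The law is then admissible by (S3), and $K^*=J+\sum_j\omega_j$.

Suppose the $x_i$ are distinct and group $j$ has only blank hints. Its labels are then independent fair signs under either value of $\omega_j$. Thus $\omega_j$ remains fair given the data and the other bits, and any estimate of $J+\sum_j\omega_j$ is wrong with conditional probability at least $1/2$. The error probability is therefore at least
$$
\tfrac12\{1-(1-\beta^{2\delta/m})^J\}-o(1)\ge\tfrac14\min\{1,J\beta^{2\delta/m}\}-o(1).
$$
Error at most $\alpha$ forces $J\beta^{2\delta/m}\le5\alpha$. Since $J\ge K/3$ and $K/\alpha\ge200$, this gives
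$$
\delta\ge\frac{m\log(K/\alpha)}{6\log(1/\beta)}.\tag{S5}
$$

*Step 5: the cost of one training sample.* Change the hints in Step 4, using the secret-sharing scheme of Shamir (1979). Identify $\mathcal F$ with the field of $2^D$ elements. A segment in regime $s$ has a polynomial $\phi$ of degree less than $m$ with $\phi(0)=s$. Each hint is $(t,\phi(t))$, for an independent uniform nonzero $t$. Any $m$ distinct points determine $s$, so an interpolating learner satisfies Condition 2 for large $D$.

Draw the remaining coefficients uniformly and independently for each true segment. Values at fewer than $m$ distinct nonzero points are then independent and uniform, whatever $s$ is. If $2\delta<m$, the hints reveal nothing about $\omega_1$ outside an event of probability $o(1)$, and the error is at least $1/2-o(1)$. Error at most $\alpha$ therefore requires
$$
\delta\ge m/2.\tag{S6}
$$
The inequality in (a) violates at least one of (S4)–(S6). This proves (a).

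*Step 6: part (c).* In Step 1, take $D$ even and draw $u$ uniformly among patterns with $\overline u=0$. A constant learner has excess risk exactly $\Gamma_k/2$. As $D\to\infty$, the labels become independent fair signs, independent of the $x_i$, whether or not the regime is reversed at $\lfloor n/2\rfloor$. The error is at least $1/2-o(1)$. ∎

### S1.7 Proof of Proposition 2

Condition 3 and $\alpha\to0$ give $\delta_j/R_j\to\infty$. By Theorem 2, with probability tending to one, $\widehat K=K^*$ and $|\widehat\tau_j-\tau_j^*|\le\delta_j/10$ for the changepoints with $|j-k|\le1$.

On this event, for $j\in\{k,k+1\}$, the block $\widehat J_j$ lies in $I_j^*$, has length at least $|I_j^*|/20$, and is at distance at least $|I_j^*|/10$ from both ends. There are at most 40 such blocks. It therefore suffices to treat a deterministic pair of them. Their fits are independent of all observations between the two blocks.

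For independent centered variables $\zeta_i$ with variance at most $V$, and $a,\eta>0$, the Hájek–Rényi inequality gives
$$
\mathbb P\Bigl(\sup_{s\ge1}\frac{|\zeta_1+\dots+\zeta_s|}{a+s}>\eta\Bigr)\le\frac V{\eta^2}\sum_{s\ge1}\frac1{(a+s)^2}\le\frac V{a\eta^2}.\tag{S7}
$$
Subtract from both criteria their values at $\tau_k^*$. Conditionally on the fits, (6) and (S7) with $a=\rho_k$ give
$$
\sup_t\frac{|\widetilde S(t)-S^*(t)|}{\Gamma_k(\rho_k+|t-\tau_k^*|)}=o_P(1),\tag{S8}
$$
where $t$ ranges between the two blocks.

Moving away from $\tau_k^*$ in either direction, the increments of $S^*$ have some mean $\mu\ge\Gamma_k$ and variance at most $4\rho_k\mu^2$. Apply (S7) with $a=L\rho_k$ and $\eta=\mu/4$. With probability at least $1-128/L$,
$$
S^*(t)\ge\Gamma_k|t-\tau_k^*|/2\quad\text{whenever }|t-\tau_k^*|\ge L\rho_k .
$$
Together with (S8), this puts the minimizers of both criteria within $O_P(\rho_k)$ of $\tau_k^*$. Since $\rho_k=o(\delta_k)$, the oracle minimizer lies between the two blocks with probability tending to one. Evaluating (S8) at the two minimizers gives the second assertion. ∎

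### S1.8 Proof of Corollary 2

Fix $k$, and let $b'$ be the largest scale with $2qb'\le\delta_k$. Each adjacent segment contains a block of this scale. Its training size $m=2b'$ satisfies $\delta_k/8<m\le\delta_k/4\le p/8$.

With design matrix $\mathbf X$, noise vector $e$ and coefficient $f^*$, the fit is $\widehat f=\Pi f^*+\mathbf X^+e$, where $\Pi$ is a uniformly distributed projection of rank $m$. Thus $\mathbb E\widehat f=(m/p)f^*$.

Choose coordinates with $f^*$ on the first axis. The entry $\Pi_{11}$ has the $\mathrm{Beta}(m/2,(p-m)/2)$ law, whose variance is at most $2m/p^2$. For $i\ne1$,
$$
\mathbb E\Pi_{i1}^2=\mathbb E(\Pi_{11}-\Pi_{11}^2)/(p-1)\le2m/p^2 .
$$
The entries of this column are uncorrelated by sign symmetry. Rotation invariance and the inverse Wishart mean $\mathbb E(\mathbf X\mathbf X^\top)^{-1}=I_m/(p-m-1)$ give
$$
\mathrm{Cov}(\mathbf X^+e)=\frac{\sigma^2m}{p(p-m-1)}I_p .
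$$
Consequently $\mathrm{Var}(w^\top\widehat f)\le2mS^2\|w\|^2/p^2$ for every $w$.

Let $f$ and $f'$ be the fits from the two segments, and put $g=g_{f,f'}$. The gap
$$
Q_{k+1}g-Q_kg=2\langle f'-f,\ f_{k+1}^*-f_k^*\rangle
$$
has mean $2m\Delta_k/p$ and variance at most $16mS^2\Delta_k/p^2$. It is therefore at least $m\Delta_k/p$, except with probability at most $16S^2/(m\Delta_k)$.

The Gaussian bound $\mathbb P\{s_{\min}(\mathbf X)\le\sqrt p-\sqrt m-t\}\le e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13) gives $s_{\min}(\mathbf X)\ge\sqrt p/2$, except with probability $e^{-p/128}$. By Chebyshev's inequality, the response vector has squared norm at most $2mS^2$, except with probability $2/m$. On these events, both fits have squared norm at most $8mS^2/p\le S^2$.

Given the fits, $g$ is the product of the centered jointly Gaussian variables $x^\top(f'-f)$ and $2y-x^\top(f+f')$. Under either segment their variances are at most $32mS^2/p$ and $16S^2$. Hence $\mathrm{Var}_j(g)\le1024\,mS^4/p$ for $j\in\{k,k+1\}$.

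Put $R_k'=pS^4/(\delta_k\Delta_k^2)$. Since $\Delta_k\le4S^2$ and $\delta_k\le p/2$, we have $R_k'\ge1/8$. Lemma 1(b) gives separation at a scale $b_k\le CR_k'$. The signal condition says that $\delta_k$ exceeds a large multiple of $R_k'\log\{n/(\delta_k\alpha)\}$. It therefore implies both (3) and $b_k\le b'$, so $g\in\mathcal G_{b_k}$.

The same condition bounds the exceptional probabilities by $C/\sqrt p$ for each $k$. Theorem 1 and a union bound finish the proof. ∎

### S1.9 Proof of Corollary 3

Let $f$ and $f'$ be within Hellinger distance $\eta=H_k/10$ of $f_k^*$ and $f_{k+1}^*$, respectively. Put $g=g_{f,f'}$ and $T=\int(f'-f)^2/(f'+f)$. Then $|g|\le1$, and
$$
\int g(f'-f)=\int g^2(f+f')=T,\qquad\sqrt T\ge H(f,f')\ge0.8H_k=8\eta .
$$
The triangle inequality gives $\|g\sqrt{f_k^*}\|_2\le\sqrt T+\eta\le\frac98\sqrt T$. By Cauchy–Schwarz,
$$
\Bigl|\int g(f_k^*-f)\Bigr|\le\eta(2\sqrt T+\eta)\le\tfrac{17}{64}T .
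$$
The same bounds hold for $f_{k+1}^*$ and $f'$. Thus $Q_{k+1}g-Q_kg\ge15T/32$, and both variances are at most $81T/64$.

In Lemma 1(b) we may take $V/\mu^2=5.76/T\le9/H_k^2$. So $g$ separates $\tau_k^*$ at every scale $b\ge160R_k=480/H_k^2$. The proof of Theorem 2 now applies unchanged. ∎

### S1.10 Proof of Theorem 4

We use the blocking argument of Yu (1994). Successive retained runs are separated by $v$ observations. Replacing the last run by an independent copy changes their joint law by at most $\beta_{\mathrm{mix}}(v)$ in total variation. By induction, the joint law is within $n\beta_{\mathrm{mix}}(v)$ of the product of the laws of the runs.

Under this product law, the training sample and all the scan and localization averages at a given scale are independent, for any fixed score. Within a true segment, these averages share one distribution. The proof of Theorem 1 uses no other distributional property, so that theorem holds with $q=6v$.

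Let $\omega_j^2(g)$ be the modified variance. Then $\omega_j$ is a seminorm, and a block average has variance $\omega_j^2(g)/(bv)$. The proof of Lemma 1(a) therefore gives separation whenever $bv\ge160R_k$.

Since $qb_k\le C(v+R_k)$, Theorem 1 and a union bound prove the assertion under the product law, with failure probability at most $\alpha+e^{-x}$. The assertion depends only on the retained runs and the learner's randomness. Returning to the true law adds at most $n\beta_{\mathrm{mix}}(v)$. ∎
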